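# Regions Can Be Polynomially Harder Than Paths in Private Range Counting on Planar Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ghosh, Ding, Sarkar and Gao count events privately along shortest paths of a planar graph using partial sums. They propose to handle regions by summing a differential form along the boundary. We show that the step from paths to regions can cost a polynomial factor, whatever the mechanism. Suppose every vertex of an $n$-vertex planar graph lies on $\tilde O(x)$ partial sums, where $1\le x\le\sqrt n$, and every shortest path splits into polylogarithmically many. For regions bounded by four shortest paths, the optimal worst-case error under $\varepsilon$-differential privacy is then $\tilde\Theta(x^{1/4}n^{1/8}/\varepsilon)$. In particular, there is a graph on which paths have polylogarithmic error and regions need error $\tilde\Omega(n^{1/8}/\varepsilon)$. We also treat the square grid with ties between shortest paths broken by independent exponential variables at the vertices. With high probability, the optimal error for four-sided regions there is $\tilde\Theta(n^{1/12}/\varepsilon)$.**

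***Index Terms*—range query, differential privacy, planar graphs, lower bounds, last passage percolation**

## I. Introduction

A map is a planar graph, and events on it can be counted along routes or inside districts. Ghosh, Ding, Sarkar and Gao [13] study how to release both kinds of counts with differential privacy:

- *$1D$ ranges.* Events lie on edges, and a range is a shortest path.
- *$2D$ ranges.* Events lie in faces, and a range is a region bounded by a few shortest paths.

Their $1D$ mechanism stores noisy partial sums, or *p-sums*, on selected paths. Its error is polylogarithmic when two numbers are: the number $x$ of p-sums containing an element, and the number $y$ of p-sums used by a query. They reduce a $2D$ query to its boundary through the differential forms of [23]. They state that analogous bounds follow, with the caveat that the noise depends on how the form is constructed.

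We ask how far that caveat can be removed. If a graph has excellent p-sums for paths, how accurately can its regions be counted, using the best form or any other method?

### A. Related Work

**Shortest Path Ranges.** In general graphs, error $\tilde O(n^{1/4})$ is achievable with approximate privacy [10] and with pure privacy [4]. Bodwin et al. [6] prove a matching discrepancy lower bound that holds even in planar graphs; see also [25] for the planar edge version. So the polylogarithmic bound in Theorem 3.7 of [13] cannot hold for every planar graph. (Lemma 3.4 there bounds $x$ only on average.) In these examples the paths themselves are hard, so they do not bear on graphs where the $1D$ method succeeds.

**Geometric Ranges.** Axis-parallel rectangles admit polylogarithmic error [8]. Halfplanes on $m$ points have worst-case discrepancy $\Theta(m^{1/4})$ [2], [18], and Muthukrishnan and Nikolov [21] derive the corresponding privacy bounds. We know of no earlier result separating regions from paths in the same graph, or determining the error under random tie-breaking.

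### B. Our Contribution

Throughout, $0<\varepsilon\le1$, and tildes hide powers of $\log n$. Upper bounds are for pure privacy with a trusted curator. Lower bounds are for four-sided regions and allow $(\varepsilon,\delta)$-privacy with $\delta\le c_0\varepsilon$, for an absolute constant $c_0>0$.

First, we construct a planar graph of degree at most six on which paths have error $O(\log^{3.5}n/\varepsilon)$, while regions need error $\Omega(n^{1/8}/(\varepsilon\sqrt{\log n}))$. More generally, for each $1\le x\le\sqrt n$ we obtain p-sums with parameters $\tilde O(x)$ and $O(\log^4n)$, together with a lower bound of $\tilde\Omega(x^{1/4}n^{1/8}/\varepsilon)$ (Theorem 4.3).

Second, these examples are extremal up to logarithmic factors. Every planar graph with p-sum parameters $x,y$ admits error $\tilde O(ky\,x^{1/4}n^{1/8}/\varepsilon)$ on $k$-sided regions (Theorem 5.4).

Third, polynomial error arises without designed weights. In [13], shortest paths are made unique by a small perturbation, and the choice of perturbation turns out to matter. On the square grid, suppose horizontal edges become slightly heavier with their row. Then every shortest path has at most one bend, so four-sided regions have polylogarithmic error by [8]. If ties are instead broken by independent exponential variables at the vertices, the optimal error is $\tilde\Theta(n^{1/12}/\varepsilon)$ with high probability (Theorem 6.3).

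## II. Preliminaries

### A. Ranges, privacy and error

Let $G$ be a connected simple plane graph with $n$ vertices, positive edge weights and unique shortest paths $P(u,v)$. By uniqueness, two shortest paths that meet do so in a single subpath. A *$k$-sided range* is the set of faces inside a simple cycle made of at most $k$ shortest paths.

A dataset gives each face (or each edge) a nonnegative integer count. Adjacent datasets differ in one event. A mechanism $\mathcal M$ outputs answers to all ranges. It is *$(\varepsilon,\delta)$-private* if $\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]+\delta$ for all adjacent $X,X'$ and measurable $S$. It is *$\varepsilon$-private* if this holds with $\delta=0$.

The *error* of $\mathcal M$ is the supremum, over datasets and ranges, of the root mean square error of the answer. Exponential tail bounds of the form used in [13] imply a bound of the same order on this quantity.

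### B. Partial sums

An *$(x,y)$-scheme* is a family of shortest paths such that every vertex lies on at most $x$ members, and every shortest path is a concatenation of at most $y$ members. In bounded-degree graphs, counting members per edge instead of per vertex changes $x$ by a constant factor.

We will use one standard decomposition twice. Let $J$ be an interval with integer ends. An interval $[ig,(i+1)g]$, with $g$ a power of two, is *inner* if $[(i-1)g,(i+2)g]\subseteq J$. The maximal inner intervals are the *windows* of $J$. They partition $J$ apart from its first and last unit steps. The dyadic parent of a window is not inner, so a window of length $g$ lies entirely within distance $4g$ of one end of $J$. Hence there are $O(\log|J|)$ windows.

### C. The factorization norm

The norm $\gamma_2(A)$ is the least $\gamma$ such that $A=UV$, where the rows of $U$ have length at most $\gamma$ and the columns of $V$ have length at most $1$. We use these facts from [19]:

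- It is invariant under transposition, monotone under taking submatrices, and subadditive under stacking.
- For a block-diagonal matrix, it is the maximum over the blocks.
- Replacing the rows by signed sums of at most $t$ rows multiplies it by at most $t$.
- It is $O(\log N)$ if the rows indicate intervals or circular arcs in an ordering of the $N$ columns.
- For a matrix with $m$ rows, it is at most $O(\log m)$ times the hereditary discrepancy.

It is known that such norms govern pure privacy up to logarithmic factors [22]. We give a short proof of the form we need.

**Lemma 2.1.** *The queries given by a nonzero $0/1$ matrix $A$ with $N$ columns can be answered $\varepsilon$-privately with error $O(\gamma_2(A)\sqrt{\log 2N}/\varepsilon)$.*

*Proof:* Take an optimal factorization $A=UV$. Put $s=6\ln(2N)/\varepsilon$ and $\sigma^2=s/\varepsilon$. Let the $w_i\in s\mathbb Z$ be independent with $\Pr[w_i=a]\propto e^{-\varepsilon|a|/2}$, and let $g$ be a standard Gaussian vector. On input $X$, output $U(V(X+w)+\sigma g)$. Since $\mathrm{Var}(w_i)=O(s^2/N^3)$, each answer has mean square error at most $\gamma_2(A)^2\sigma^2+O(1/\varepsilon^2)$. This gives the error bound, as $\gamma_2(A)\ge1$.

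For privacy, let $v$ be column $i$ of $V$. We may write $g=g_0v+g'$ with independent $g_0\sim N(0,1)$ and $g'\sim N(0,I-vv^\top)$. So the output depends on $X_i$ only through $X_i+w_i+\sigma g_0$.

The density $\varphi$ of $w_i+\sigma g_0$ satisfies $\varphi(t+s)\le e^{\varepsilon s/2}\varphi(t)$. Also $\ln\varphi(t)+t^2/(2\sigma^2)$ is convex, being the logarithm of a positive combination of exponentials. Therefore
$$s(\ln\varphi)'(t)\le\ln\frac{\varphi(t+s)}{\varphi(t)}+\frac{s^2}{2\sigma^2}\le\varepsilon s.$$
As $\varphi$ is even, $|(\ln\varphi)'|\le\varepsilon$, which proves privacy. □

An $(x,y)$-scheme factors the path–edge matrix with $\gamma_2\le\sqrt{xy}$. It therefore gives $1D$ error $O(\sqrt{xy\log n}/\varepsilon)$.

## III. Lower Bounds from Nearly Straight Boundaries

Our ranges will only approximate halfplanes, so we need a version of the halfplane bound of [21] that tolerates mistakes near the boundary. We argue through the trace norm $\|\cdot\|_*$, as in [11]. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|$.

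**Lemma 3.1.** *There are constants $\eta,c_0\in(0,1/2)$ such that the following holds for every sufficiently large prime $K$. Let $f_{j,z}$, $0\le j,z<K$, be distinct faces. Let $R_{a,b}$, $0\le a<K$, $-K\le b<K$, be ranges. Suppose that whenever $|z-b-aj/K|>\eta$,*
$$f_{j,z}\in R_{a,b}\iff z\le b+aj/K.$$
*Then every $(\varepsilon,\delta)$-private mechanism with $\delta\le c_0\varepsilon$ has error $\Omega(\sqrt K/\varepsilon)$.*

*Proof:* Let $H'$ be the membership matrix, with rows $(a,b)$ and columns $(j,z)$. Let $H$ be the ideal matrix $\mathbb 1[z\le b+aj/K]$. Since $K$ is prime, at most $2\eta K^2+2K\le3\eta K^2$ pairs $(a,j)$ have $aj/K$ within $\eta$ of an integer. Hence $\|H'-H\|_F^2\le3\eta K^3$.

*The trace norm.* For $0\le b<K$, form the row $H_{a,b}-H_{a,b-1}+H_{a,b-K}-H_{a,b-K-1}$, omitting the last term if $b=0$. This defines $C=UH$. The matrix $U$ has at most four entries $\pm1$ per row and two per column, so $\|U\|\le3$. The entries of $C$ are
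$$\mathbb 1\big[z\equiv b+\lfloor aj/K\rfloor\pmod K\big],$$
and $\|C\|_F=K^{3/2}$.

Write $\mathrm e(\theta)=e^{2\pi i\theta}$. Fourier transforms in $b$ and $z$ turn $C$ into $K$ diagonal blocks $F_t[a,j]=\mathrm e(t\lfloor aj/K\rfloor/K)$, $0\le t<K$. For $K/8\le t\le K/6$, compare $F_t$ with $W_t[a,j]=\mathrm e(taj/K^2)$. Corresponding phases differ by at most $\pi/3$, so $\mathrm{Re}\langle F_t,W_t\rangle\ge K^2/2$.

The large sieve inequality [20] says that the matrix $(\mathrm e(a\theta_j))$, with $0\le a<K$ and the $\theta_j$ separated by $\Delta$ modulo $1$, has squared norm at most $K+1/\Delta$. Thus $\|W_t\|\le3\sqrt K$ and $\|F_t\|_*\ge K^{3/2}/6$. Summing over $t$ gives $\|C\|_*\ge K^{5/2}/150$.

Let $C'=UH'$. We have $\|C'-C\|_*\le K\|C'-C\|_F\le3\sqrt{3\eta}\,K^{5/2}$. For small $\eta$, therefore,
$$\|C'\|_*\ge K^{5/2}/200,\qquad\|C'\|_F\le2K^{3/2}.$$

*The data.* Let $s=\lfloor1/\varepsilon\rfloor$. Put $s\xi_f$ events in each of the $K^2$ faces, where the $\xi_f$ are independent Bernoulli variables of mean $q=c_0$. Let $Y$ be the vector of answers to the ranges $R_{a,b}$, and let $m_f=\mathbb E[\xi_f\mid Y]$. Since $\mathbb E[m_f\mid\xi_f=0]\le2q$, group privacy gives $\mathbb E[m_f\mid\xi_f=1]\le e(2q+s\delta)\le9q$. So $\mathbb E m_f^2=\mathbb E\,\xi_fm_f\le9q^2$.

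Let $v=q(1-q)$ and $\Sigma=\mathbb E\,\mathrm{Cov}(\xi\mid Y)=vI-\mathrm{Cov}(m)$. The eigenvalues of $\Sigma$ lie in $[0,v]$, so $\|\sqrt vI-\Sigma^{1/2}\|_F^2\le\mathrm{tr}\,\mathrm{Cov}(m)\le9q^2K^2$. Consequently
$$\sqrt v\,\|C'\|_*\le\|C'\Sigma^{1/2}\|_*+3qK\|C'\|_F\le K\|C'\Sigma^{1/2}\|_F+6qK^{5/2}.$$
For a small constant $q$, this yields $\|C'\Sigma^{1/2}\|_F^2=\Omega(K^3)$.

The conditional mean minimizes squared error. So if the mechanism has error $\alpha$, then
$$s^2\|C'\Sigma^{1/2}\|_F^2\le\mathbb E\|UY-sC'\xi\|^2\le9\cdot2K^2\alpha^2.$$
Hence $\alpha=\Omega(s\sqrt K)$. □

**Lemma 3.2.** *Let $G$ be a weighted grid on $\{0,\dots,L\}^2$, possibly with one diagonal in each square, whose columns and bottom row are shortest paths. Let $W\ge1$, with $L/W$ sufficiently large. Suppose that for all $u=(0,r)$ and $v=(L,r')$ with $r'-r\ge L/5$:*

1. *$P(u,v)$ never moves left or down;*
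2. *between abscissae $L/3$ and $2L/3$, it stays within vertical distance $W$ of the segment $uv$.*

*Then every $(\varepsilon,\delta)$-private mechanism for four-sided ranges with $\delta\le c_0\varepsilon$ has error $\Omega(\sqrt{L/W}/\varepsilon)$.*

*Proof:* Choose a prime $K$ between $\eta L/(48W)$ and $\eta L/(24W)$, and define
$$\Phi(t,z)=\Big(\frac{L(t+1)}3,\ \frac{L(z+K(t+3))}{12K}\Big).$$
Let $f_{j,z}$ be a face whose closure contains $\Phi(j/K,z)$. These points lie in the middle third of the grid and are at least $4$ apart, so the faces are distinct.

The map $\Phi$ sends the segment $z=at+b$, $-1\le t\le2$, to a segment that crosses the grid above the bottom row and rises by at least $L/4$. Round its ends up to vertices $u,v$. The faces below $P(u,v)$ form a four-sided range $R_{a,b}$.

If $|z-b-aj/K|>\eta$, then $\Phi(j/K,z)$ is at vertical distance more than $\eta L/(12K)\ge W+1$ from the image segment. It therefore lies on the same side of $P(u,v)$ as of that segment. Lemma 3.1 applies. □

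## IV. A Planar Graph with Easy Paths and Hard Regions

We want nearly straight shortest paths that are assembled from a small stock of pieces. We select digital lines at random and force every shortest path to follow the upper envelope of the selected lines below its endpoints. The digital lines are those of Christ, Pálvölgyi and Stojaković [9]; related paths underlie [6], [7]. Routing along an envelope of random lines is an idea of Aldous and Kendall [1].

### A. Tracks and weights

Let $L$ be a power of two, $n=(L+1)^2$ and $\lambda=\log_2L$. The vertices are pairs (column, row) in $\{0,\dots,L\}^2$. The edges are the grid edges and the diagonals from $(i,r)$ to $(i+1,r+1)$.

Let $\tau(j)$ be the $\lambda$-bit reversal of $j$. For integers $0\le a\le L$ and $b$, define the *track*
$$h_{a,b}(i)=b+|\{0\le j<i:\tau(j)<a\}|,\qquad0\le i\le L.$$
Its *line* is the function $b+ai/L$. Tracks have three properties.

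- **(T1)** Their increments are $0$ or $1$, and the difference of two tracks is monotone.
- **(T2)** A track stays within $\lambda$ of its line.
- **(T3)** As $a$ ranges over an interval of length $A$, at most $Ag/L+2$ sequences of increments occur on a given dyadic interval of length $g$.

Property (T1) is immediate. For the other two, note that on a dyadic block of $g$ indices, $\tau$ runs through one residue class modulo $L/g$. This gives (T3), and shows that the block contributes $ag/L$ to the track up to an error of $1$. Every prefix is a union of at most $\lambda$ such blocks, which gives (T2).

Fix $1\le\rho\le L$. *Select* all tracks with $a\in\{0,L\}$, and select each other track independently with probability $\rho/L$. For $v=(i,r)$, let $S(v)$ be the set of selected tracks with $h(i)\le r$.

A vertical edge $uv$ has weight $M|S(u)\triangle S(v)|$, which is positive. Every other edge has weight
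$$M^2+M|S(u)\triangle S(v)|+\mathrm{row}(u)+\mathrm{row}(v).$$
Here $M$ is so large that simple paths are compared lexicographically by the three terms.

### B. Structure of shortest paths

**Lemma 4.1.** *Let $u=(c,r)$ and $v=(c',r')$ with $c\le c'$. Put $F=S(u)\cap S(v)$ and $E(i)=\max_{h\in F}h(i)$. The unique shortest path descends from $u$ to $(c,E(c))$, follows $E$ to $(c',E(c'))$, and ascends to $v$.*

*Proof:* The flat track at height $\min(r,r')$ is in $F$, and tracks are nondecreasing. So $\min(r,r')\le E\le r'$ on $[c,c']$. The increments of $E$ are $0$ or $1$, so the stated path $Q$ exists. It has $c'-c$ nonvertical edges, which is the minimum possible.

We claim that each track enters or leaves $S(\cdot)$ at most once along $Q$. Tracks in $F$ never leave. A track $h\notin S(u)$ is above every member of $F$ in column $c$, and it does not enter during the descent. If $h(i)\le h'(i)$ for some $h'\in F$ and $i>c$, then (T1) preserves this inequality in all later columns. The final ascent only enlarges $S(\cdot)$. So once $h$ enters, it stays. The case $h\notin S(v)$ is symmetric.

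Thus the second term totals $M|S(u)\triangle S(v)|$ on $Q$, again the minimum possible. Any path attaining both minima moves from left to right and keeps $F\subseteq S(\cdot)$, so it never goes below $E$. Among these paths, only $Q$ minimizes the third term. □

In particular, columns, rows and the parts of selected tracks inside the grid are shortest paths.

**Lemma 4.2.** *With probability $1-o(1)$:*

1. *every vertex lies on $O(\rho+\lambda)$ selected tracks;*
2. *if $0\le r'-r\le c'-c$, then $P(u,v)$ stays within vertical distance $O(\lambda\sqrt{L/\rho})$ of the segment $uv$;*
3. *every shortest path is a concatenation of $O(\lambda^3)$ subpaths of columns and selected tracks.*

*Proof:* A vertex lies on one track for each $a$, so item 1 follows from the Chernoff bound.

If $r>r'$ or $r'>r+c'-c$, we can lower the higher endpoint until $0\le r'-r\le c'-c$ without changing $F$. So assume this inequality, and $c<c'$. Let $\chi$ be the affine function through $u$ and $v$, with slope $p\in[0,1]$. The flat track through $u$ and the slope-one track through $v$ belong to $F$, so $E=\chi$ at both ends. By (T2), the line of any track in $F$ is at most $\chi+\lambda$ at both ends, and hence on all of $[c,c']$. Thus $E\le\chi+2\lambda$.

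Fix a window $I$ of $[c,c']$, of length $g$, and put $d=\lambda(1+\sqrt{g/\rho})$. Each of the next two claims fails with probability $e^{-\Omega(\lambda^2)}$, so a union bound covers all $u,v,I$.

*Claim A: $E\ge\chi-8d$ on $I$.* Suppose $I$ lies within $4g$ of $c$. If $p\le d/g$, the flat track through $u$ proves the claim. Otherwise consider the tracks with
$$p-d/g\le a/L\le p,\qquad r-3d\le b+ac/L\le r-d.$$
By (T2), each is at most $\chi$ on $[c,c']$ and at least $\chi-8d$ on $I$. There are at least $d^2L/(2g)$ of them. The probability that none is selected is at most $e^{-d^2\rho/(2g)}\le e^{-\lambda^2/2}$.

If $I$ lies within $4g$ of $c'$, use the slope-one track through $v$ when $p\ge1-d/g$. Otherwise use lines with slope in $[p,p+d/g]$ and value in $[r'-3d,r'-d]$ at $c'$.

*Claim B: the tracks of $F$ that touch $E$ in $I$ have $O(\lambda^2)$ distinct restrictions to $I$.* Suppose $h_{a,b}$ touches $E$ at $i_0\in I$. The affine function $\chi(i)+d-b-ai/L$ is nonnegative on $[i_0-g,i_0+g]\subseteq[c,c']$. By Claim A it is at most $10d$ at $i_0$. So its slope is at most $10d/g$ in absolute value, and it is at most $20d$ on $I$.

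This confines $(a,b)$ to a set that does not depend on the selection: an interval of $O(dL/g)$ values of $a$, with $O(d)$ values of $b$ for each. There are two cases.

- If $g\ge\rho$, the expected number of randomly selected tracks in this set is $O(d^2\rho/g)=O(\lambda^2)$, and the Chernoff bound applies. For each of $a=0$ and $a=L$, only the highest track of $F$ can touch $E$.
- If $g<\rho$, then $d\le2\lambda$. There are $O(d)$ possible heights at the left end of $I$, and $O(d)$ sequences of increments by (T3).

Claim A gives item 2. For item 3, observe that every edge of $E$ lies on a track of $F$. For a rising edge take a track attaining the maximum at its right end, and for a flat edge take one attaining it at its left end. By (T1), each track of $F$ touches $E$ in an interval. So Claim B gives $O(\lambda^2)$ subpaths in each of the $O(\lambda)$ windows. □

**Theorem 4.3.** *Let $L$ be a sufficiently large power of two, $n=(L+1)^2$ and $1\le\rho\le L$. There is a weighted $n$-vertex plane graph of degree at most six, with unique shortest paths, such that:*

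1. *it has an $(O(\rho\log^2n),O(\log^4n))$-scheme, so shortest paths can be counted $\varepsilon$-privately with error $O(\sqrt\rho\,\log^{3.5}n/\varepsilon)$;*
2. *every $(\varepsilon,\delta)$-private mechanism for four-sided ranges with $\delta\le c_0\varepsilon$ has error $\Omega\big(\rho^{1/4}n^{1/8}/(\varepsilon\sqrt{\log n})\big)$.*

*Proof:* Fix a selection satisfying Lemma 4.2. Build a binary tree of subpaths on every column and selected track, as in [8], [13]. This multiplies the bounds in items 1 and 3 of that lemma by $O(\log n)$ and gives the scheme. The error bound follows from Lemma 2.1. For the second part, apply Lemma 3.2 with $W=\Theta(\lambda\sqrt{L/\rho})$. □

## V. A Matching Mechanism for Regions

We prove a slightly more general bound, which Section VI also needs. A *$(\beta,D,y)$-layout* is a family of shortest paths with these properties:

- Every shortest path is a concatenation of at most $y$ members.
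- The family is partitioned into $\beta$ *layers*, and each layer into *clusters* of at most $D$ paths.
- Paths in different clusters of the same layer are vertex-disjoint.

### A. From paths to chords

Triangulate $G$ on the sphere with very heavy edges. Shortest paths do not change, and each old face can be represented by one of its triangles. Fix a triangle $f_\infty$ in the outer face. Let $T$ be a rooted shortest path tree, and let $T^*$ be the spanning tree of the dual formed by the edges outside $T$.

For an oriented edge $e$, close $e$ into a walk using the tree paths to the root. Let $\theta_e$ be the vector of winding numbers of this walk around the triangles, normalized to vanish at $f_\infty$. For a walk $P$, put $\theta_P=\sum_{e\in P}\theta_e$. This is the differential form of [23].

If $P$ is closed, the tree paths cancel and $\theta_P$ is its winding vector. If $P$ bounds a range, $\theta_P$ is therefore the indicator of that range up to sign. Each $\theta_e$ is zero or, up to sign, the indicator of a subtree of $T^*$. Such a subtree is an *interval* in a fixed depth-first order of $T^*$ from $f_\infty$.

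Next we build a hierarchy of shortest path separators, as in [13], [24]. The tree $T^*$ has degree at most three. So recursively removing a balanced edge splits it into *pieces*, down to single triangles, in $O(\log n)$ levels.

For a piece $R$, let $J_R\subseteq G$ consist of the root, the edges removed at proper ancestors of $R$, and the tree paths from the root to their ends. If $J_R$ has $t$ edges outside $T$, then it has $t+1$ faces. These correspond to the $t+1$ components of $T^*$ without those edges, one of which is $R$. So $R$ occupies a face $\Omega_R$ of $J_R$. This face is an open disk, because $J_R$ is connected.

A *chord* of $R$ is a shortest path $Q$ that has both ends on $J_R$ and otherwise lies in $\Omega_R$. Let $S_Q$ be the indicator of the triangles of $R$ on its left.

**Lemma 5.1.** *For every shortest path $P$, the vector $\theta_P$ is a signed sum of $O(\log^2n)$ interval indicators and $O(\log n)$ vectors $S_Q$. The chords $Q$ are subpaths of $P$, and $O(1)$ of them belong to any one piece.*

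*Proof:* Cut $P$ at the root if it passes through it. Then descend the hierarchy, maintaining subpaths whose interiors lie in some $\Omega_R$. Stop with a subpath as soon as it is a chord.

Otherwise, cut the subpath along the edge $e$ that splits $R$ and the two tree paths to the ends of $e$. It meets each of these tree paths in at most one subpath, so this produces $O(1)$ parts. Each part lies in $T$, equals $e$, or passes to a child of $R$. Nothing passes to a single triangle.

A subpath that is not a chord contains an end of $P$. So at most two subpaths are cut at each level, and $P$ splits into $O(\log n)$ chords, single edges and paths in $T$. Paths in $T$ contribute zero, and a single edge contributes at most one interval.

For a chord $Q$ of $R$, the boundary of $S_Q$ is $Q+\sum_{e\in J_R}c_ee$ with $c_e\in\{0,\pm1\}$. Taking winding vectors gives
$$\theta_Q=S_Q-S_Q(f_\infty)\mathbf 1-\sum_{e\in J_R}c_e\theta_e.$$
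Only $O(\log n)$ edges of $J_R$ are outside $T$, which proves the lemma. □

**Lemma 5.2.** *Fix a piece $R$ and a layer of a $(\beta,D,y)$-layout. Let $S$ be the matrix whose rows are the vectors $S_Q$, over the chords of $R$ that Lemma 5.1 produces from this layer. Then $\gamma_2(S)=O(D^{1/4}\log n)$.*

*Proof:* First consider one cluster, which gives $O(D)$ chords. Any $m$ chords cut $\Omega_R$ into $O(m^2)$ regions. Indeed, a new chord meets each of $i$ earlier chords in a connected set, so it adds at most $i+1$ arcs, and each arc adds at most one region.

View the chords as points and the triangles as sets. Then any $m$ points carry $O(m^2)$ distinct subsets. By Matoušek's theorem [18], such a system on $O(D)$ points has hereditary discrepancy $O(D^{1/4})$. So the rows of one cluster have $\gamma_2=O(D^{1/4}\log n)$.

To combine clusters, view $\Omega_R$ as the interior of a closed disk, with the chords ending on its boundary circle. From each triangle $f$ of $R$, walk until first reaching the circle or a chord. If a chord is reached, assign $f$ to its cluster and follow the chord to the circle. Let $z(f)$ be the final point.

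Define $B[Q,f]=1$ if $z(f)$ is on the open arc to the left of $Q$, and $0$ otherwise. The rows of $B$ are circular arcs, so $\gamma_2(B)=O(\log n)$.

The walk from $f$ avoids all chords outside the cluster assigned to $f$. For those chords, $S[Q,f]=B[Q,f]$. Hence $S-B$ is block-diagonal, with one block for each cluster. Every block has norm $O(D^{1/4}\log n)$, and the lemma follows. □

### B. Answering queries

**Theorem 5.3.** *If $G$ has a $(\beta,D,y)$-layout, then $k$-sided ranges can be counted $\varepsilon$-privately with error $O(ky\beta D^{1/4}\log^{3.5}n/\varepsilon)$.*

*Proof:* Pieces at the same level have disjoint sets of triangles, so for each layer their chord matrices form a block-diagonal matrix. Stacking all levels and layers gives norm $O(\beta D^{1/4}\log^2n)$. The indicator of a range is a signed sum of at most $ky$ vectors $\theta_P$ with $P$ in the layout. By Lemma 5.1, the range matrix has $\gamma_2=O(ky\beta D^{1/4}\log^3n)$. Apply Lemma 2.1. □

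**Theorem 5.4.** *If $G$ has an $(x,y)$-scheme, then $k$-sided ranges can be counted $\varepsilon$-privately with error $O(ky\,x^{1/4}n^{1/8}\log^{4.5}n/\varepsilon)$.*

*Proof:* Recursively remove a balanced separator of $O(\sqrt n)$ vertices from each connected component [17]. Assign each path of the scheme to the first component whose separator it meets. The path lies inside that component. Each component receives $O(x\sqrt n)$ paths, and components at the same depth are disjoint. This is an $(O(\log n),O(x\sqrt n),y)$-layout, so Theorem 5.3 applies. □

## VI. Random Tie-Breaking on the Square Grid

Let $G$ be the square grid on $\{0,\dots,L\}^2$, with $n=(L+1)^2$ large. Let $\omega_v$, $v\in\mathbb Z^2$, be independent exponential variables of mean $1$. Give edge $uv$ the weight $1-\zeta(\omega_u+\omega_v)$, where $\zeta>0$ is small enough that it only breaks ties.

Then $P(u,v)$ is the monotone path of largest *score* $\sum\omega_w$, summed over its vertices. This path is almost surely unique. It is a *geodesic* of exponential last passage percolation. By reflection, it suffices to study paths going up and right.

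### A. Known estimates

The *time* of $(i,j)$ is $i+j$ and its *height* is $j$. For a pair $u\le v$, the *duration* $t$ and *rise* $b$ are the differences in time and height, and the *slope* is $b/t$. Let $X(u,v)$ be the best score, and put
$$\mu(u,v)=t\,\psi(b/t),\qquad\psi(p)=1+2\sqrt{p(1-p)},$$
$$\sigma(u,v)=(t+1)^{1/2}\,(1+\min(b,t-b))^{-1/6}.$$
We have $\psi''(p)=-\frac12(p(1-p))^{-3/2}$, so $\mu$ is superadditive. If the slope is $(1+o(1))p$ with $1/t\le p\le1/2$, then $\sigma=\Theta(t^{1/3}p^{-1/6})$.

Let $\kappa\ge\nu$ be the numbers $b+1$ and $t-b+1$, and let $\bar\mu=(\sqrt\kappa+\sqrt\nu)^2=\mu+O(\sigma)$. Johansson [14] showed that $X(u,v)$ is distributed as the largest eigenvalue of a complex Wishart matrix with dimensions $\kappa,\nu$. We use two consequences.

*Concentration.* Theorem 2 of Ledoux and Rider [16] implies that, for $0<\vartheta\le1$ and an absolute constant $C$,
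$$\Pr[|X-\bar\mu|\ge\vartheta\bar\mu]\le C\exp(-\vartheta\kappa^{1/2}\nu^{1/6}/C).$$
Take $\vartheta$ to be a large multiple of $\kappa^{-1/2}\nu^{-1/6}\log n$. If this exceeds $1$, then $\kappa=O(\sigma\log n)$, and we use the high-probability bound $\max\omega_v=O(\log n)$ instead. So with $\Lambda=\log^3n$, the event
$$\mathcal E:\quad|X(u,v)-\mu(u,v)|\le\Lambda\sigma(u,v)\ \text{ for all }u\le v\text{ in }[-L,2L]^2$$
has probability $1-O(1/n)$. The case $u=v$ says that $\omega_v\le\Lambda$.

*Fluctuation.* Whenever $\nu\to\infty$, the variable $X-\bar\mu$, divided by a factor $\Theta(\sigma)$, converges to the Tracy–Widom law. See [14] for comparable dimensions and the complex case of [12] for $\kappa/\nu\to\infty$. This law is unbounded below. So there is a constant $c_1>0$ such that, for all sufficiently large $\nu$,
$$\Pr[X(u,v)\le\mu(u,v)-\sigma(u,v)]\ge c_1.\tag{1}$$

### B. Wandering and merging of geodesics

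The next two lemmas adapt known arguments: Johansson's transversal fluctuation bound [15], and the bound on disjoint geodesics of Basu, Hoffman and Sly [5]. We give proofs because we need them uniformly in the direction, including near the axes.

**Lemma 6.1.** *Assume $\mathcal E$. Let a geodesic from $u$ to $v$ have duration $t$ and rise $b$, with $\Lambda^{100}\le b\le t/2$. At every time at least $t/\Lambda^3$ from both ends, its height is within $O(\sqrt\Lambda\,b^{2/3})$ of that of the segment $uv$.*

*Proof:* Let $w$ be the vertex at such a time, let $d$ be its deviation, and put $p=b/t$. The longer of the two parts has slope in $[0,2p]$, and this slope differs from $p$ by at least $d/t$. On $[0,2p]$ we have $-\psi''=\Omega(p^{-3/2})$. Comparing both parts with the tangent to $\psi$ at $p$ gives
$$\mu(u,v)-\mu(u,w)-\mu(w,v)=\Omega(d^2t^{1/2}b^{-3/2}).$$
Since $X(u,v)\le X(u,w)+X(w,v)$, the left side is at most $\Lambda$ times the sum of the three values of $\sigma$.

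Each of these values is $O(\sqrt t)$, so $d=O(\sqrt\Lambda\,b^{3/4})=o(b/\Lambda^3)$. Both parts therefore have slope $(1+o(1))p$. It follows that each value of $\sigma$ is in fact $O(t^{1/2}b^{-1/6})$, and substituting again proves the lemma. □

Let $\ell$ be a power of two. Consider a geodesic in $G$ from time $(i-1)\ell$ to time $(i+2)\ell$, with rise $b\le3\ell/2$. Its *core* is its middle third. Its *type* is $(\ell,i,B,j)$, where $B$ is the power of two with $B\le b+1<2B$, and the starting height lies in $[jB,(j+1)B)$.

**Lemma 6.2.** *With probability $1-O(1/n)$, the geodesics of each type have $\tilde O(B^{2/3})$ distinct cores.*

*Proof:* If $B\le2\Lambda^{100}$, there are only $O(B^2)=\tilde O(1)$ pairs of endpoints. Otherwise, cut the possible starting and ending heights into intervals of length $\lfloor B^{2/3}\rfloor$. This divides the pairs of endpoints into $O(B^{2/3})$ groups. We show that each group has $\tilde O(1)$ cores.

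Fix a group and a segment $\chi$ joining one of its pairs. The slope $p\le1/2$ of $\chi$ is $\Theta(B/\ell)$. Let $m$ be the power of two in $[\Lambda^2,2\Lambda^2)$. Divide each third into $m$ *slabs* of duration $\ell'=\ell/m$, and put $s=\ell'^{1/3}p^{-1/6}$.

On $\mathcal E$, Lemma 6.1 shows that every geodesic of the group meets each slab boundary within $\Lambda B^{2/3}$ of $\chi$. Call this part of the boundary a *gate*. Any two points in consecutive gates have slope $(1+o(1))p$. An up-right path between points $u,v$ of consecutive gates is *heavy* if its score exceeds $\mu(u,v)-c_2s$, where $c_2>0$ is a small constant.

*Step 1: a slab has few disjoint heavy paths.* Cut each gate into $O(\Lambda^6)$ cells of width $w=B^{2/3}/\Lambda^5$, and fix one cell on each side of a slab. Prolong a segment between these cells by duration $\ell''=\lceil\ell'/\Lambda^6\rceil$ in both directions. Round the heights of its ends to obtain vertices $u^*,v^*$.

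For $u,v$ in the two cells, all the slopes below are $(1+o(1))p$. Taylor expansion about the slope of $(u^*,v^*)$ gives
$$\mu(u^*,v^*)-\mu(u^*,u)-\mu(u,v)-\mu(v,v^*)=O\Big(\frac{w^2}{\ell''p^{3/2}}\Big)=O(s\Lambda^{-4/3}).$$
On $\mathcal E$, the scores $X(u^*,u)$ and $X(v,v^*)$ are within $O(s/\Lambda)$ of their values of $\mu$. Also $\omega_u+\omega_v\le2\Lambda=o(s)$. So on $\mathcal E$, a heavy path between the cells implies
$$X(u^*,v^*)>\mu(u^*,v^*)-(c_2+o(1))s.$$
Since $\sigma(u^*,v^*)=\Theta(s)$ and $c_2$ is small, (1) shows that such a path exists with probability at most $1-c_1+\Pr[\neg\mathcal E]\le1-c_1/2$.

The van den Berg–Kesten inequality says that, for independent variables, an event is witnessed on $r$ disjoint sets of variables with probability at most the $r$th power of its own probability; see [3] for continuous variables. So $\lceil\Lambda\rceil$ vertex-disjoint heavy paths join the two cells with probability at most $e^{-\Omega(\Lambda)}$. Take a union bound over all types, groups, slabs and pairs of cells. We may now assume both $\mathcal E$ and that each slab has at most $O(\Lambda^{13})$ disjoint heavy paths.

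*Step 2: few first thirds are disjoint.* By $\mathcal E$, the first third of a geodesic in the group has score at least $\mu-O(\Lambda m^{1/3}s)$, where $\mu$ is evaluated at its ends. If none of its $m$ parts were heavy, superadditivity would bound its score by $\mu-c_2ms$. This is impossible, because $m^{2/3}\ge\Lambda^{4/3}$.

So every first third contains a heavy part, and at most $q=O(m\Lambda^{13})$ first thirds are pairwise disjoint. The same holds for last thirds.

*Step 3: counting cores.* Choose one geodesic of the group for each core. Two geodesics that meet in both their first and last thirds have the same core, by uniqueness. So any two chosen geodesics are disjoint in one of these thirds, and there one lies strictly above the other.

Lying strictly above in the first third is a partial order, and so is lying strictly above in the last third. Chains in either order have at most $q$ elements. Label each geodesic with the lengths of the longest chains ending at it in the two orders. Any two geodesics are comparable in some order, so the labels are distinct. Hence there are at most $q^2=\tilde O(1)$ cores. □

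### C. The optimal error

**Theorem 6.3.** *On the square grid with the exponential tie-breaking above, the following hold with probability $1-O(1/n)$:*

1. *every $(\varepsilon,\delta)$-private mechanism for four-sided ranges with $\delta\le c_0\varepsilon$ has error $\Omega(n^{1/12}/(\varepsilon\log n))$;*
2. *$k$-sided ranges can be counted $\varepsilon$-privately with error $\tilde O(kn^{1/12}/\varepsilon)$.*

*Proof:* The pairs in Lemma 3.2 have rise $b\in[L/5,L]$ and duration $L+b\ge2b$. For these slopes, vertical deviation is at most twice the deviation in height at equal time. By Lemma 6.1 we may take $W=\Theta(\sqrt\Lambda\,L^{2/3})$. This gives error $\Omega(L^{1/6}\Lambda^{-1/4}/\varepsilon)$ and proves the first part.

For the second part, cut a geodesic at the windows of its time interval. This leaves at most two single edges and $O(\log n)$ other pieces. Each of those is a core, possibly after reflecting the grid and exchanging its axes. Apply Lemma 6.2 in each of these four orientations.

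Let the cores of one type in one orientation form a cluster, keeping only one copy of any path. A core of type $(\ell,i,B,j)$ has times in $[i\ell,(i+1)\ell]$ and heights in $[jB,(j+3)B)$. So distinct clusters that agree in orientation, $\ell$, $B$, $i\bmod2$ and $j\bmod3$ are vertex-disjoint, and we let them form a layer. The single edges form four more layers, each a matching.

This is an $(O(\log^2n),\tilde O(n^{1/3}),O(\log n))$-layout, and Theorem 5.3 completes the proof. □

## VII. Conclusion

Good p-sums for paths do help with regions, but only up to a point. With polylogarithmic parameters they guarantee error $\tilde O(n^{1/8}/\varepsilon)$ for regions with a constant number of sides, and no mechanism improves that exponent in general. On the grid with exponential tie-breaking, the exponent is exactly $1/12$.

Two questions remain open. Our tradeoff is tight only when $y$ is polylogarithmic, and the right dependence on larger $y$ is unknown. Section VI also relies on exact results for the exponential distribution. We expect the exponent $1/12$ for other light-tailed perturbations, but have not proved it.
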